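# Sampling Does Not Speed Up Relatively Smooth Optimization: Optimal Complexity and Heavy Tails in the Interpolation Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the dimension-free oracle complexity of minimizing an average of $N$ convex losses, each $L$-smooth *relative* to a mirror map. In Euclidean geometry, interpolation removes the factor $N$ from the cost of gradient descent, and variance reduction makes it additive. We prove that neither gain survives under relative smoothness. Starting at Bregman divergence $R$ from a solution, every randomized algorithm needs $\Omega(NLR/\varepsilon)$ component gradients to reach accuracy $\varepsilon$, even for interpolating losses and the Shannon entropy. For relatively strongly convex problems with condition number $\kappa=L/\mu$, it needs $\Omega(N\kappa\log(1+\mu R/\varepsilon))$. Full-batch mirror descent matches both bounds. We then show that, under interpolation and for every mirror map, stochastic mirror descent attains the convex bound with probability $1-\beta$, up to a factor $\log(N/\beta)$. At a fixed step size $\eta$, its worst-case error has a polynomial tail of exact index $\log(1-1/N)/\log(1-\eta L)$, attained by the logarithmic barrier.

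## 1 Introduction

Stochastic gradient methods are useful because one sampled gradient can do much of the work of a full gradient. This is clearest under *interpolation*, where all sample losses share a minimizer and SGD converges at the deterministic rate [MBB18]. Galli, Parletta and Paudice [GPP26] recently proved this for a single run: on smooth convex losses, the error after $n$ steps is of order $\log(1/\beta)/n$ with probability $1-\beta$. They name mirror descent as a direction for further work.

The natural assumption for mirror descent is *relative smoothness* [BDX11, BBT17, LFN18]. It bounds the curvature of the loss by that of the mirror map, and covers Poisson likelihoods and other losses without Lipschitz gradients. The deterministic rates of gradient descent carry over to this setting. The stochastic theory has stalled at two points. Under interpolation, the known fast rates control a reversed Bregman divergence of the objective, not the optimality gap [DEH21, DLLM23]. Without interpolation, the guarantees for variance reduction require extra regularity of the mirror map [DEH21, Zha24]. It has therefore been unclear whether sampling saves any work under relative smoothness alone.

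**Contributions.** We show that in the worst case it saves none, and we determine how stochastic mirror descent (SMD) behaves instead.

- We prove a lower bound for *all randomized algorithms* that matches full-batch mirror descent up to numerical constants, in both the convex and the relatively strongly convex case (Theorem 3.1). The algorithm may know the mirror map and query arbitrary points. In the convex case the hard losses interpolate and the mirror map is the entropy. Thus neither the fast rate of [GPP26] nor the $(N+\kappa)\log(1/\varepsilon)$ complexity of variance reduction extends to relative smoothness.

- Under interpolation, we prove that SMD reaches an optimality gap of order $N\log(N/\beta)LR/n$ with probability $1-\beta$, for *every mirror map* (Theorem 4.1). This is optimal up to the logarithm.

- At a fixed step size, we determine the worst-case quantiles of the error of SMD up to logarithms (Theorems 4.2 and 4.3). The tails are polynomial, and the expected error has a sharp transition at $\eta=1/(NL)$. With four losses and $\eta=1/(2L)$, the worst-case error of the averaged iterate *grows* with $n$.

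- We give two conditions under which interpolation does remove the factor $N$ (Section 5).

### 1.1 Related Works

**Lower Bounds.** For Euclidean finite sums, variance reduction gives complexity $(N+\kappa)\log(1/\varepsilon)$ [JZ13, DBL14]. Acceleration improves this to $(N+\sqrt{N\kappa})\log(1/\varepsilon)$ [AZ17], which is essentially optimal [WS16]. For a single relatively smooth function, Dragomir, Taylor, d'Aspremont and Bolte [DTdB22] showed that the rate $1/n$ cannot be improved by methods that linearly combine gradients and mirror steps, using a specially constructed mirror map. Aguirre and Ostrovskii [AO26] rule out acceleration for the entropy. These are the closest results to Theorem 3.1, and they concern $N=1$. The main content of our theorem is the multiplicative factor $N$.

**SMD under Relative Smoothness.** Hanzely and Richtárik [HR21] bound function values under a variance condition along the iterates, and Hendrikx [Hen24] studies weaker notions of variance. Under interpolation, [DEH21, DLLM23] prove a $1/n$ rate for the average of $D_F(x_\star,x_k)$, and a linear rate for $D_h(x_\star,x_k)$ under relative strong convexity. Both hold in expectation. We know of no earlier high-probability rate for the optimality gap under convexity, relative smoothness and interpolation alone.

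**Heavy Tails.** Random multiplicative growth produces power laws [Kes73], and does so for Euclidean SGD when steps are large enough to expand distances [GSZ21]. Here it occurs at every fixed step size below $1/L$, although no step increases the divergence $D_h(x_\star,\cdot)$.

## 2 Problem Setting

Let $Z$ be uniform on $[N]=\{1,\dots,N\}$. We study the problem
$$
\underset{x\in\mathcal X}{\text{minimize}}\quad F(x)=\mathbb E[f(x,Z)]=\frac1N\sum_{i=1}^N f(x,i).
$$

**Assumption 1 (Geometry).** The set $\mathcal X\subseteq\mathbb R^d$ is convex and open in its affine hull. The mirror map $h:\mathcal X\to\mathbb R$ is differentiable and strictly convex. $F$ has a minimizer $x_\star\in\mathcal X$. The mirror steps (2.2), for $F$ or a component and $\eta\le 1/L$, have solutions in $\mathcal X$.

**Assumption 2 (Convexity and Relative Smoothness).** Each $f(\cdot,i)$ is differentiable and convex, and $Lh-f(\cdot,i)$ is convex. Moreover, $F-\mu h$ is convex for some $\mu\in[0,L)$.

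**Assumption 3 (Interpolation).** The point $x_\star$ minimizes every $f(\cdot,i)$.

**Notation.** Write $D_g(y,x)=g(y)-g(x)-\langle\nabla g(x),y-x\rangle$ and $D=D_h$. Assumption 2 gives
$$
0\le D_{f(\cdot,i)}(y,x)\le L\,D(y,x). \tag{2.1}
$$
Let $\Delta(x)=F(x)-F(x_\star)$ and $\Delta(x,i)=f(x,i)-f(x_\star,i)$. The initial point is $x_1\in\mathcal X$, and $R>0$ is an upper bound on $D(x_\star,x_1)$. When $\mu>0$ we set $\kappa=L/\mu$.

**Incremental Algorithms.** An incremental algorithm knows $\mathcal X,h,x_1,N,L,\mu,R$. It makes $n$ queries $(x,i)\in\mathcal X\times[N]$, each answered by $f(x,i)$ and $\nabla f(x,i)$, and returns a point $\hat x\in\mathcal X$. Queries and output are arbitrary measurable functions of previous answers and internal randomness.

**Stochastic Mirror Descent.** With $Z_1,Z_2,\dots$ independent and uniform on $[N]$, SMD iterates
$$
x_{k+1}=\arg\min_{y\in\mathcal X}\big\{\eta\langle\nabla f(x_k,Z_k),y\rangle+D(y,x_k)\big\}. \tag{2.2}
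$$
After a burn-in of $s$ steps, we consider the averaged iterate and the average error
$$
\bar x_{s,n}=\frac1n\sum_{t=s}^{s+n-1}x_{t+1},\qquad \mathcal E_{s,n}=\frac1n\sum_{t=s}^{s+n-1}\Delta(x_{t+1})\ \ge\ \Delta(\bar x_{s,n}).
$$
Full-batch mirror descent uses $\nabla F$ in (2.2) and costs $N$ queries per step. It is our benchmark.

**Proposition 2.1** ([LFN18, Theorem 3.1]). *Under Assumptions 1 and 2, $t$ full-batch steps with $\eta=1/L$ give*
$$
\Delta(x_{t+1})\le\frac{\mu R}{(1-\mu/L)^{-t}-1},
$$
*where the right side is read as $LR/t$ when $\mu=0$.*

## 3 Relatively Smooth Optimization

Our main result says that this benchmark cannot be beaten.

**Theorem 3.1.** *Let $N,n\ge1$, $L,R>0$, $\mu\in[0,L/128]$ and $\beta\in(0,1)$. There is a mirror map $h$ on an open probability simplex $\mathcal X$, with center $x_1$, having the following property. For every incremental algorithm making $n$ queries, there are losses satisfying Assumptions 1 and 2 and $D(x_\star,x_1)\le R$ such that, with probability at least $1-\beta$,*
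$$
\Delta(\hat x)\ \ge\ \frac1{260}\cdot\frac{NLR}{N+n}\cdot\exp\Big(-1024\,\frac{\mu n}{LN}\Big). \tag{3.1}
$$
*If $\mu=0$, the losses also satisfy Assumption 3, and $h$ is a multiple of the negative Shannon entropy, up to an additive constant.*

Suppose an algorithm reaches accuracy $\varepsilon\le10^{-7}LR$ with probability at least $1/2$ on every problem. Then (3.1) forces $n\ge N$. For $\mu=0$, it follows that $n\ge NLR/(520\varepsilon)$. For $\mu>0$, setting $u=n/(N\kappa)$, it follows that $\mu R/\varepsilon\le520ue^{1024u}\le e^{1544u}-1$. Together with Proposition 2.1, this gives the optimal complexities
$$
\Theta\Big(\frac{NLR}{\varepsilon}\Big)\quad\text{for }\mu=0,
\qquad
\Theta\Big(N\kappa\log\Big(1+\frac{\mu R}{\varepsilon}\Big)\Big)\quad\text{for }\kappa\ge128.
$$
The first holds with or without interpolation. The second shows that some further hypothesis, such as those in [DEH21, Zha24], is necessary for variance reduction to improve on full gradients.

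**Remark 3.2.**

(i) Take $\mu=0$ and $N\ge n$. The error then stays above $LR/520$. So under interpolation, no algorithm has a convergence rate depending only on $L$, $R$ and $n$, in contrast with [GPP26, Theorem 3.1].

(ii) The proof applies to any oracle whose answer depends only on the queried loss in an arbitrarily small neighborhood of the query point.

(iii) The dimension is large. For $\mu=0$, the proof gives $\log d=O((n+N)\log((n+N)/\beta))$. Theorem 5.1 shows that an exponential scale is unavoidable for the entropy under interpolation.

### 3.1 Proof of Theorem 3.1

We hide a string of $T$ keys that must be discovered in order, in the tradition of chain constructions [NY83, WS16]. Each key is split among the $N$ losses by polynomial secret sharing [Sha79], so finding it takes $\Omega(N)$ queries, while any wrong key is penalized by half of the losses. A related use of large codes appears in [Fel16]. Each key accounts for $R/T$ of the divergence. The entropy leaves enough curvature near the boundary to conceal a penalty of order $LR/T$ behind every key. The error therefore stays of order $LR/T$ for $\Omega(NT)$ queries.

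**The Keys.** Set
$$
a=\lceil N/2\rceil,\qquad r=\lceil a/2\rceil,\qquad T=\lfloor n/r\rfloor+1,
$$
so that $n+1\le Tr$ and $T-1\le4n/N$. Let $q>N$ be a prime, to be chosen large, and view $[N]$ as a subset of the field $\mathbb F_q$. Let $\mathcal K$ be the set of polynomials over $\mathbb F_q$ of degree less than $a$. Put $m=|\mathcal K|=q^a$, $K=\log m$ and $\delta=m^{-1/3}$. Two facts will be used.

- (K1) Distinct elements of $\mathcal K$ agree on at most $a-1<N/2$ points of $[N]$.
- (K2) Prescribing the values at $r-1$ or fewer distinct points leaves at least $q^{a-r+1}\ge\sqrt m$ elements of $\mathcal K$.

**The Mirror Map.** Let $\mathcal X$ be the open simplex over $\mathcal K^T$, and regard $x$ as the law $P_x$ of a random string $W=(W_1,\dots,W_T)$. All functions below extend continuously to the closed simplex.

Let $H_t(x)$ be the Kullback–Leibler divergence of the law of $W_{1:t}$ from the uniform law on $\mathcal K^t$, with $H_0=0$. Set $\theta=1-64\mu/L\in[1/2,1]$, $w_t=\theta^{t-1}$ for $t\le T$, and $w_{T+1}=0$. Define
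$$
h=\sum_{t=1}^T(w_t-w_{t+1})H_t=\sum_{t=1}^Tw_t(H_t-H_{t-1}).
$$
This is a dilated entropy [HGPS10]. It is strictly convex because $w_T>0$, and it equals $H_T$ when $\mu=0$. By the chain rule,
$$
H_t(x)-H_{t-1}(x)=\sum_{\nu\in\mathcal K^{t-1}}P_x(W_{1:t-1}=\nu)\;\mathrm{KL}\big(P_x(W_t\in\cdot\mid W_{1:t-1}=\nu)\,\big\|\,\mathrm{Unif}(\mathcal K)\big), \tag{3.2}
$$
and each divergence in this sum lies in $[0,K]$. Since $h$ attains its minimum $0$ at $x_1$, we have $D(x,x_1)=h(x)\le KT$ for all $x$. We prove the theorem for $R=KT$. Multiplying $h$ and the losses by a common constant gives any other $R$.

**The Losses.** For a secret string $\sigma\in\mathcal K^T$, define the linear functions
$$
p_t(x)=P_x(W_{1:t}=\sigma_{1:t}),\qquad
y_{t,i}(x)=P_x\big(W_{1:t-1}=\sigma_{1:t-1},\ W_t(i)\ne\sigma_t(i)\big),
$$
with $p_0=1$. Let
$$
\varphi(y)=\max_{u\ge0}\{uy-\delta(e^u-1)\}=
\begin{cases}0,&y\le\delta,\\ y\log(y/\delta)-y+\delta,&y>\delta,\end{cases}
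$$
which is convex and continuously differentiable. The losses are
$$
f(x,i)=\frac L2\,g_i^{T}(x)+\mu h(x),\qquad\text{where}\quad g_i^{t}(x)=\sum_{s=1}^tw_s\,\varphi(y_{s,i}(x)).
$$

**Lemma 3.3.** *Assumptions 1 and 2 hold. If $\mu=0$, so does Assumption 3.*

*Proof.* Each $f(\cdot,i)-\mu h$ is convex. For relative smoothness, fix $i$ and $t$, and let $z$ be the law of $W_{1:t}$, which is linear in $x$. For $A\subseteq\mathcal K^t$, the function
$$
\sum_{\nu\in A}z_\nu\log z_\nu-\varphi(z(A))
=\sum_{\nu\in A}z_\nu\log\frac{z_\nu}{z(A)}+\big[z(A)\log z(A)-\varphi(z(A))\big]
$$
is convex in $z$. Indeed, the first term is convex by joint convexity of $(u,v)\mapsto u\log(u/v)$. The second is convex because $y\log y-\varphi(y)$ equals $y\log y$ up to $\delta$ and continues along its tangent.

The events defining $y_{1,i},\dots,y_{t,i}$ are disjoint subsets of $\mathcal K^t$. Hence $H_t-\sum_{s\le t}\varphi(y_{s,i})$ is convex. Multiplying by $w_t-w_{t+1}\ge0$ and summing over $t$ shows that $h-g_i^T$ is convex. Therefore $Lh-f(\cdot,i)=\frac L2(h-g_i^T)+(\frac L2-\mu)h$ is convex.

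At a boundary point of the simplex, $H_T$ has slope $-\infty$ in the direction of $x_1$. So the sum of $h$ and any continuous convex function on the closed simplex is minimized in $\mathcal X$. This gives the mirror steps, and also $x_\star\in\mathcal X$ when $\mu>0$.

When $\mu=0$, take $x_\star=(1-\delta)e_\sigma+\delta x_1$, where $e_\sigma$ is the point mass at $\sigma$. Then $y_{t,i}(x_\star)\le\delta$ for all $t,i$, so every loss attains its minimum $0$ at $x_\star$. ∎

**Hiding the Secret.** We next show that $n$ queries do not locate $\sigma$.

**Lemma 3.4.** *Let $\sigma$ be uniform on $\mathcal K^T$. Every incremental algorithm satisfies $\mathbb P(p_T(\hat x)<\delta)\ge1-(n+1)m^{-1/6}$.*

*Proof.* Treat $\hat x$ as query number $n+1$, and assign query number $k$ to phase $\lceil k/r\rceil\le T$. Consider a surrogate run in which a query $(x,i)$ in phase $t$ is answered using $\frac L2g_i^t+\mu h$. This function depends on $\sigma$ only through $\sigma_{1:t-1}$ and the single value $\sigma_t(i)$.

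Fix a query of phase $t$ in the surrogate run. Condition on the internal randomness, on $\sigma_{1:t-1}$, and on the values of $\sigma_t$ at the indices queried earlier in this phase. There are at most $r-1$ such values, and the conditioning determines the query point $x$. Each earlier index is determined by the values preceding it, so the conditioning only prescribes $\sigma_t$ at those indices. By (K2), $\sigma_t$ is conditionally uniform on at least $\sqrt m$ keys.

The values of $p_t(x)$ for different choices of $\sigma_t$ sum to at most one. Thus $\mathbb E[p_t(x)]\le m^{-1/2}$, and Markov's inequality gives $\mathbb P(p_t(x)\ge\delta)\le m^{-1/6}$.

With probability at least $1-(n+1)m^{-1/6}$, every surrogate query therefore satisfies $p_t(x)<\delta$, where $t$ is its phase. For $s>t$ we then have $y_{s,i}\le p_t<\delta$ near $x$, so $g_i^T=g_i^t$ near $x$. By induction on the queries, the true run coincides with the surrogate run. Since $p_T\le p_t$, the claim follows. ∎

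**Bounding the Gap.** A point with little mass on $\sigma$ is far from optimal.

**Lemma 3.5.** *For all sufficiently large $q$, for every $\sigma$ and every $x$ with $p_T(x)<\delta$, we have $\Delta(x)\ge LKw_T^2/65$.*

*Proof.* Write $p_t=p_t(x)$. By (K1), a string that first differs from $\sigma$ at position $t$ is counted in $y_{t,i}$ for at least half of the indices $i$. Taking $u=K/4$ in the definition of $\varphi$ gives $\varphi(y)\ge Ky/4-m^{-1/12}$. Hence
$$
\frac1N\sum_{i=1}^N\varphi(y_{t,i}(x))\ge\frac K8(p_{t-1}-p_t)-m^{-1/12}. \tag{3.3}
$$

Choose $s\in[T]$ maximizing $p_{s-1}/w_s$, and put $P=w_sp_{s-1}$. Since $p_0/w_1=1$, we have $P\ge w_s^2\ge w_T^2$. Maximality also gives $w_tp_t\le P\theta^{2(t-s)+1}$ for $s\le t<T$. Summing by parts,
$$
\sum_{t=s}^Tw_t(p_{t-1}-p_t)=P-(1-\theta)\sum_{t=s}^{T-1}w_tp_t-w_Tp_T\ \ge\ P-\frac{\theta P}{1+\theta}-\delta\ \ge\ \frac P2-\delta. \tag{3.4}
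$$

Obtain $x'$ from $x$ by moving to $\sigma$ all the mass of strings that begin with $\sigma_{1:s-1}$. This leaves $y_{t,i}$ unchanged for $t<s$ and sets it to zero for $t\ge s$.

In (3.2), the only terms that change have $t\ge s$ and a prefix $\nu$ beginning with $\sigma_{1:s-1}$. For each $t$, these prefixes have total mass $p_{s-1}$. Therefore
$$
\mu\big(h(x')-h(x)\big)\le\mu Kp_{s-1}\sum_{t=s}^Tw_t\le\frac{LKP}{64}. \tag{3.5}
$$
The last step is trivial if $\mu=0$, and uses $1-\theta=64\mu/L$ otherwise.

By continuity, $F(x')\ge F(x_\star)$. Combining (3.3)–(3.5),
$$
\begin{aligned}
\Delta(x)\ge F(x)-F(x')
&\ge\frac L2\Big[\frac K8\Big(\frac P2-\delta\Big)-Tm^{-1/12}\Big]-\frac{LKP}{64}\\
&\ge LK\Big[\frac{w_T^2}{64}-\frac{\delta}{16}-\frac{Tm^{-1/12}}{2K}\Big].
\end{aligned}
$$
Neither $T$ nor $w_T$ depends on $q$, and the last two terms in the bracket vanish as $q\to\infty$. ∎

**Final Bound.** Choose $q$ so that Lemma 3.5 applies and $(n+1)m^{-1/6}\le\beta$. By Lemma 3.4 and averaging, there is a fixed $\sigma$ for which, with probability at least $1-\beta$,
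$$
\Delta(\hat x)\ge\frac{LR}{65\,T}\,\theta^{2(T-1)}.
$$
Now $T\le4(N+n)/N$, $2(T-1)\le8n/N$ and $\theta\ge e^{-128\mu/L}$. This proves (3.1). ∎

## 4 Stochastic Mirror Descent under Interpolation

We now turn to SMD itself, with proofs in Appendices A and B. A suitable step size nearly attains the lower bound, with logarithmic dependence on the failure probability.

**Theorem 4.1.** *Suppose Assumptions 1–3 hold, and let $\beta\in(0,1)$. Set $b=\lceil8N\log(400N^2/\beta)\rceil$ and $\eta=1/(2Lb)$. With probability at least $1-\beta$, simultaneously for all $n\ge1$,*
$$
\Delta(\bar x_{b+1,n})\le\mathcal E_{b+1,n}\le\frac{34\,b\,LR}{n}.
$$

The argument of [GPP26] charges the loss at $x_k$ to the decrease in distance to $x_\star$. Under relative smoothness, only the loss at $x_{k+1}$ can be charged in this way. Our proof instead runs the one-step identity backward in time. This shows that each iterate still fits the previous $1/(\eta L)$ samples.

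The step size in Theorem 4.1 depends on $N$ and $\beta$, whereas the Euclidean one does not. The next two results explain why. Fix $N\ge2$ and $\eta\in(0,1/L)$. Let $\tau$ be the first time by which every index has been sampled, and define
$$
\alpha=\frac{\log(1-1/N)}{\log(1-\eta L)},\qquad
\lambda=\log\frac{en}{\beta},\qquad
Q(n,\beta)=\beta^{-1/\alpha}\max\{n^{-1},\,n^{1/\alpha-2}\}.
$$
Below, $C$ denotes a constant depending only on $N$ and $\eta L$.

**Theorem 4.2.** *Suppose Assumptions 1–3 hold. For every $n\ge1$ and $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$
\Delta(\bar x_{\tau,n})\le\mathcal E_{\tau,n}\le C\lambda^{2+2/\alpha}\,LR\,Q(n,\beta).
$$

**Theorem 4.3.** *Let $\beta\le1/C$ and $n\ge C\lambda$. There is a problem satisfying Assumptions 1–3, with $h(x)=-\sum_j\log x_j$ and $R=D(x_\star,x_1)$, such that with probability at least $\beta$,*
$$
\mathcal E_{\tau,n}\ge\frac{LR\,Q(n,\beta)}{C\lambda^{2+2/\alpha}}.
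$$
*The same bound holds for $\Delta(\bar x_{\tau,n})$ if $\alpha<1$ or $\beta\le n^{-\alpha}/C$.*

**Remark 4.4.**

(i) The worst-case tail index is exactly $\alpha$, so no fixed step size gives polylogarithmic dependence on $1/\beta$. Up to logarithms and constants, the logarithmic barrier is the worst mirror map.

(ii) We have $\alpha>1$ exactly when $\eta<1/(NL)$. In that range, integrating Theorem 4.2 over $\beta$ gives expected error $\widetilde O(1/n)$. If $\eta>1/(NL)$, Theorem 4.3 with $\beta=e^{-cn}$ for small $c>0$ shows that the worst-case expected error grows exponentially in $n$.

(iii) If $\alpha<1/2$, the worst-case error grows even at a fixed confidence level. For $N=4$ and $\eta=1/(2L)$, we have $1/\alpha-2>0.4$. As in Theorem 3.1, the hard problem depends on $n$.

## 5 Extensions

Additional structure can restore the benefit of interpolation. We give two cases, with proofs in Appendix C.

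**Entropy with a Solution Away from the Boundary.** For the entropy, the factor $N$ can be replaced by a logarithmic measure of how close $x_\star$ is to the boundary.

**Theorem 5.1.** *Suppose Assumptions 1–3 hold with $h(x)=\sum_jx_j\log x_j$ on the open simplex in $\mathbb R^d$, $d\ge2$. Let $\Lambda=\max_j\log(1/x_{\star,j})$ and $\eta=1/(2L)$. For every $n\ge1$ and $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$
\Delta(\bar x_{0,n})\le\frac{4(2+\Lambda)L\,\big(R+\log(1/\beta)\big)}{n}.
$$

An entropic interpolating instance of (3.1) with $R\ge1$ and $n\ge N$ must therefore have $\Lambda=\Omega(N)$. If the coordinates of $x_\star$ are at least $d^{-2}$, as in Section 3.1, the dimension must be exponential in $N$.

**Relative Strong Convexity.** Interpolation cannot be added to Theorem 3.1 when $\mu>0$. This follows from the known contraction of $D(x_\star,x_k)$ [DEH21, DLLM23].

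**Proposition 5.2.** *Suppose Assumptions 1–3 hold with $\mu>0$. Run $n$ steps of SMD and then one full-batch step, all with $\eta=1/L$. With probability at least $1-\beta$, the output satisfies $\Delta(\hat x)\le\beta^{-1}LRe^{-n/\kappa}$.*

Here $N+\lceil\kappa\log(LR/(\varepsilon\beta))\rceil$ queries suffice. Interpolation and relative strong convexity together make the dependence on $N$ additive, while by Theorem 3.1 neither does so alone.

## 6 Conclusions

Full-batch mirror descent has optimal dimension-free complexity for relatively smooth finite sums, and in the convex case this remains true under interpolation. SMD matches the convex bound up to a logarithm when its step size reflects $N$ and the confidence level. At a fixed step size, its worst-case tails are polynomial with an explicit index.

Two questions remain open. The first is whether sampling helps for every mirror map when the dimension is only polynomial in $N$. The second is whether the factor $\log(N/\beta)$ in Theorem 4.1 is necessary for SMD when $n$ is large.

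## A Appendix: A Technical Lemma

Let $\eta\in(0,1/L]$ and $\rho=1-\eta L$, with the convention $0^0=1$. Define
$$
\ell_k(y)=\Delta(x_k,Z_k)+\langle\nabla f(x_k,Z_k),y-x_k\rangle,\qquad
c_k=\min_{y\in\mathcal X}\{\eta\ell_k(y)+D(y,x_k)\}.
$$
The number $c_k$ depends only on $Z_1,\dots,Z_k$.

**Lemma A.1.** *Under Assumptions 1–3, the following hold on every sample path, for all $1\le s\le t$.*

1. *Each $c_k\ge0$, and $\sum_{k\ge1}c_k\le D(x_\star,x_1)\le R$.*
2. *$\eta\sum_{k=s}^t\rho^{t-k}\Delta(x_{t+1},Z_k)\le\sum_{k=s}^tc_k$.*
3. *$\sum_{k=s}^tc_k\le\eta N(t-s+1)\Delta(x_s)$.*

*Proof.* The function $\eta\ell_k+D(\cdot,x_k)$ differs from $h$ by an affine function. It is minimized at $x_{k+1}$, a point of the relatively open set $\mathcal X$, so it equals $c_k+D(\cdot,x_{k+1})$. That is, for every $y\in\mathcal X$,
$$
c_k+D(y,x_{k+1})=D(y,x_k)+\eta\Delta(y,Z_k)-\eta D_{f(\cdot,Z_k)}(y,x_k). \tag{A.1}
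$$
By (2.1),
$$
\rho D(y,x_k)+\eta\Delta(y,Z_k)\ \le\ c_k+D(y,x_{k+1})\ \le\ D(y,x_k)+\eta\Delta(y,Z_k). \tag{A.2}
$$
Interpolation gives $0\le\Delta(y,i)\le N\Delta(y)$.

For item 1, use the left inequality with $y=x_{k+1}$, and telescope the right inequality with $y=x_\star$. For item 3, telescope the right inequality from $s$ to $t$ with $y=x_s$. For item 2, multiply the left inequality by $\rho^{t-k}$ and sum to obtain
$$
\rho^{t-s+1}D(y,x_s)+\eta\sum_{k=s}^t\rho^{t-k}\Delta(y,Z_k)\le D(y,x_{t+1})+\sum_{k=s}^t\rho^{t-k}c_k.
$$
Then take $y=x_{t+1}$. ∎

## B Appendix: Section 4

For a block length $b$, write $I_j=\{(j-1)b+1,\dots,jb\}$ and $A_j=\sum_{k\in I_j}c_k$. Then $A_j\ge0$ and $\sum_jA_j\le R$.

### B.1 Proof of Theorem 4.1

Call a block *good* if every index occurs in it at least $b/(2N)$ times, and *bad* otherwise. By the Chernoff bound, blocks are independently bad with probability $\pi\le Ne^{-b/(8N)}\le\beta/(400N)$. On a good block $I$, we have $\sum_{k\in I}\Delta(y,Z_k)\ge\frac b2\Delta(y)$ for every $y$. Also, $\rho^b\ge1/2$.

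Suppose $I_1$ is good. For $j\ge2$, let $I_{j-g}$ be the last good block before $I_j$. For each $t\in I_j$, apply Lemma A.1(2) from the start of $I_{j-g}$. All weights are at least $2^{-(g+1)}$, so summing over $t$ gives
$$
\eta\sum_{t\in I_j}\Delta(x_{t+1})\le2^{g+2}(A_{j-g}+\dots+A_j). \tag{B.1}
$$
The blocks with $g=1$ contribute at most $16R$ in total.

For $g\ge2$, let $s$ be the first time in $I_{j-g+1}$. Lemma A.1(2) on $I_{j-g}$ gives $\eta b\Delta(x_s)\le4A_{j-g}$. Lemma A.1(3) then gives $A_{j-g+1}+\dots+A_j\le4NgA_{j-g}$. By (B.1), these blocks contribute at most
$$
V=\sum_{j\ge1}A_j\sum_{g\ge2}5Ng\,2^{g+2}\,\mathbf 1\{I_{j+1},\dots,I_{j+g-1}\text{ are bad}\}.
$$
Since $A_j$ is independent of later blocks and $\pi\le1/400$,
$$
\mathbb E[V]\le40NR\sum_{g\ge2}g(2\pi)^{g-1}\le200N\pi R\le\beta R/2.
$$
With probability at least $1-\beta$, the block $I_1$ is good and $V\le R$. On this event, $\sum_{t>b}\Delta(x_{t+1})\le17R/\eta=34bLR$. ∎

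### B.2 Proof of Theorem 4.2

Take $b=N\lceil N^N\log(2n/\beta)\rceil\le C\lambda$, and split each block into groups of $N$ consecutive samples. With probability at least $1-\beta/2$, each of $I_1,\dots,I_n$ contains a group equal to $(1,\dots,N)$. Call this event $G$. On $G$, we have $\tau\le b$ and $\tau+n-1\le nb$.

Set $I_0=\emptyset$ and $A_0=0$. Let $M_j$ be the largest length of an interval in $I_{j-1}\cup I_j$ that misses some index, and put $Y_j=\rho^{-M_j}$. Since $\rho^\alpha=1-1/N$, a union bound gives $\mathbb P(M_j\ge l)\le2bN\rho^{\alpha l}$. Hence
$$
\mathbb E[Y_j^\alpha]\le\sum_{l=0}^{2b}\rho^{-\alpha l}\,\mathbb P(M_j\ge l)\le6Nb^2. \tag{B.2}
$$

Work on $G$, and let $t\in I_j$ with $j\le n$ and $t\ge\tau$. Let $s$ be the largest time such that $[s,t]$ contains every index. Then $s\in I_{j-1}\cup I_j$ and $t-s\le M_j$. Lemma A.1(2) gives
$$
\eta N\Delta(x_{t+1})\le Y_j(A_{j-1}+A_j).
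$$
If $j\ge3$, let $u$ be the time just after a group $(1,\dots,N)$ in $I_{j-2}$. Items 3 and 2 of Lemma A.1 give
$$
A_{j-1}+A_j\le3b\,\eta N\Delta(x_u)\le3b\rho^{-N}A_{j-2}.
$$
Define $B_1=B_2=R$ and $B_j=A_{j-2}$ for $j\ge3$. On $G$, we have shown that
$$
n\,\mathcal E_{\tau,n}\le\frac{3b^2\rho^{-N}}{\eta N}\,S,\qquad S=\sum_{j=1}^nB_jY_j.
$$
Unconditionally, $\sum_jB_j\le3R$ and $B_j$ is independent of $Y_j$.

If $\alpha\ge1$, Jensen's inequality gives $S^\alpha\le(3R)^{\alpha-1}\sum_jB_jY_j^\alpha$. If $\alpha<1$, then $S^\alpha\le\sum_jB_j^\alpha Y_j^\alpha$ and $\sum_{j\le n}B_j^\alpha\le n^{1-\alpha}(3R)^\alpha$. In both cases, (B.2) yields
$$
\mathbb E[S^\alpha]\le6Nb^2(3R)^\alpha\max\{1,n^{1-\alpha}\}.
$$
Markov's inequality at level $\beta/2$ completes the proof. ∎

### B.3 Proof of Theorem 4.3

By scaling the losses, assume $L=1$. In the example, all losses but one push a coordinate up at a geometric rate, and the remaining loss resets it. Throughout, $c>0$ depends only on $N$ and $\eta$.

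**Step 1: Parameters.** Let $\bar l=\lceil\lambda/(\alpha\log(1/\rho))\rceil$. Set $J=1$ if $\alpha\ge1$, and $J=\lfloor(n-1)/\bar l\rfloor$ otherwise. Since $n\ge C\lambda$, we have $J\ge1$ and $J\bar l\le n-1$. When $\alpha<1$, we also have $J\ge cn/\lambda$.

Let $l$ be the largest integer with $J\rho^{\alpha l}\ge2N^N\beta$, and put $U=\rho^{-l}/e$. For $\beta\le1/C$,
$$
1\le l\le\bar l,\qquad U\ge c\,(J/\beta)^{1/\alpha},\qquad U\ge4.
$$
Finally, set
$$
\Gamma=\lceil4l\log(e/\rho)\rceil,\qquad n_0=N+Jl+\Gamma,\qquad \omega=\frac1{2n_0},\qquad M=2n_0\Gamma.
$$
Then $M\omega=\Gamma$, $M\omega^2\le1$ and $M\le CJ\lambda^2$.

**Step 2: The Problem.** Write $x=(u,v)\in(0,\infty)^{1+M}$, and let $h$ be the logarithmic barrier. Let $\psi(s)=0$ for $s\le0$, and $\psi(s)=s-2+2e^{-s/2}$ for $s>0$. Define
$$
f(x,1)=u-1-\log u,\qquad f(x,i)=\psi(\zeta(x))\ \text{ for } i\ge2,\qquad \zeta(x)=-\log u-\omega\sum_{j=1}^M\log v_j.
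$$
These losses are convex, nonnegative and continuously differentiable, and all vanish at $x_\star=(1,\dots,1)$. The function $h-f(\cdot,1)$ is convex.

Along any line, $\zeta''\le h''$, and Cauchy–Schwarz gives $(\zeta')^2\le(1+M\omega^2)h''\le2h''$. Away from the at most two zeros of $\zeta$ on the line,
$$
(\psi\circ\zeta)''\le\big(\psi'(\zeta)+2\psi''(\zeta)\big)h''\le h''.
$$
So $h-f(\cdot,i)$ is convex for $i\ge2$ as well. Start at $u=1$ and $v_j=e^{-2}$, which gives $R=M(e^2-3)\le CJ\lambda^2$.

**Step 3: Dynamics.** Sampling index $1$ leaves $v$ unchanged and maps $1/u$ to $\rho/u+\eta$. Sampling any other index gives
$$
u^+=\frac{u}{1-\eta\psi'(\zeta)},\qquad v_j^+=\frac{v_j}{1-\eta\omega\psi'(\zeta)}.
$$
Since $0\le\psi'<1$, these steps are well defined. So is the full-batch step, which averages their reciprocals. Moreover, $u\ge1$ always, and only index $1$ can decrease $u$.

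During the first $n_0$ steps, $v_j\le e^{-2}(1-\omega)^{-n_0}\le e^{-1}$, so $\zeta\ge\Gamma-\log u$. While $u\le\rho^{-l}$, this gives $\zeta\ge\Gamma/2$ and
$$
1-\eta\psi'(\zeta)\le\rho+e^{-\Gamma/4}\le\rho+(\rho/e)^l\le\rho(1+1/l).
$$
Hence any $l$ consecutive steps that avoid index $1$, among the first $n_0$, end with $u\ge U$.

**Step 4: Conclusion.** Consider the event that $(Z_1,\dots,Z_N)=(1,\dots,N)$ and at least one of the next $J$ disjoint stretches of length $l$ avoids index $1$. Its probability is at least
$$
N^{-N}\big(1-e^{-J\rho^{\alpha l}}\big)\ge N^{-N}\big(1-e^{-2N^N\beta}\big)\ge\beta.
$$
On this event, $\tau=N$, and one of the iterates in $\mathcal E_{\tau,n}$ has $u\ge U$. Since $u-1-\log u\ge u/4$ for $u\ge4$,
$$
\frac{\mathcal E_{\tau,n}}R\ge\frac{U}{4NnR}\ge\frac{c\,J^{1/\alpha-1}\beta^{-1/\alpha}}{n\lambda^2}\ge\frac{Q(n,\beta)}{C\lambda^{2+2/\alpha}}.
$$

The first coordinate of $\bar x_{\tau,n}$ is at least $U/n$. So the same bound holds for $\Delta(\bar x_{\tau,n})$ whenever $U\ge4n$. This is immediate if $\beta\le n^{-\alpha}/C$. If $\alpha<1$, it follows from $U\ge c(n/(\lambda\beta))^{1/\alpha}$ and $\lambda\le(n/\beta)^{1-\alpha}/(1-\alpha)$, which give $U\ge cn/\beta$. ∎

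## C Appendix: Section 5

### C.1 Proof of Theorem 5.1

By interpolation and (2.1), for every $y\in\mathcal X$,
$$
\ell_k(y)\le\Delta(y,Z_k)=D_{f(\cdot,Z_k)}(y,x_\star)\le L\,\mathrm{KL}(y\,\|\,x_\star)\le L\Lambda.
$$
Fix $k$. Put $X_j=\ell_k(e_j)/L\le\Lambda$ and $z_j=e^{-X_j/2}$, and let $\langle\cdot\rangle$ denote the average over $j$ with weights $x_k$. Then $\langle X\rangle=\Delta(x_k,Z_k)/L$.

The Gibbs variational formula gives $\langle z\rangle=e^{-c_k}$. It also gives $\langle z^2\rangle\le1$, because $\ell_k+LD(\cdot,x_k)\ge0$.

We use the standard comparison between Kullback–Leibler and Hellinger divergences (see [BM98]), in the pointwise form
$$
X+z^2-1=(1-z)^2+2(z-1-\log z)\le(2+\Lambda)(1-z)^2.
$$
For $z\ge1$, this follows from $2(z-1-\log z)\le(z-1)^2$. For $z<1$, expanding in powers of $1-z$ gives $2(z-1-\log z)\le(1-2\log z)(1-z)^2$. Averaging, and using $1-\langle z^2\rangle\ge0$,
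$$
\langle X\rangle\le(2+\Lambda)\big[\langle(1-z)^2\rangle+1-\langle z^2\rangle\big]=2(2+\Lambda)(1-e^{-c_k})\le2(2+\Lambda)c_k.
$$
By Lemma A.1(1), $\sum_k\Delta(x_k,Z_k)\le2(2+\Lambda)LR$.

We finish with a supermartingale argument, as in [GPP26]. We have $\Delta(x_k,Z_k)\in[0,L\Lambda]$, and $e^{-y}\le1-y/2$ on $[0,1]$. Therefore
$$
\exp\Big(\frac1{L\Lambda}\sum_{k=1}^n\big[\tfrac12\Delta(x_k)-\Delta(x_k,Z_k)\big]\Big)
$$
is a supermartingale starting at $1$. By Markov's inequality, with probability at least $1-\beta$,
$$
\sum_{k=1}^n\Delta(x_k)\le4(2+\Lambda)LR+2L\Lambda\log(1/\beta).
$$
Dividing by $n$ and using convexity of $F$ proves the claim. ∎

### C.2 Proof of Proposition 5.2

Take $y=x_\star$ in (A.1) and use $c_k\ge0$. Since $D_F\ge\mu D$, taking expectations gives
$$
\mathbb E[D(x_\star,x_{k+1})]\le(1-1/\kappa)\,\mathbb E[D(x_\star,x_k)].
$$
Items 1 and 2 of Lemma A.1, applied to one step on the single loss $F$ from $x_{n+1}$, give $\Delta(\hat x)\le LD(x_\star,x_{n+1})$. Hence $\mathbb E[\Delta(\hat x)]\le LRe^{-n/\kappa}$, and Markov's inequality completes the proof. ∎
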